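# The approximability of the parental parsimony problem on binary, tree-child phylogenetic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parental parsimony score problem (PPS) asks for a most parsimonious tree inside a phylogenetic network when several lineages may pass through one hybridization. A 2-approximation was recently claimed for binary, semi-simplex, tree-child networks and a fixed number of character states. We show that no such algorithm exists unless P = NP, and we determine what can be achieved instead. On binary, semi-simplex networks the PPS is equivalent, for approximation, to Min 2CNF Deletion. This gives an $O(\sqrt{\log n})$-approximation for $n$ taxa, with any number of states and without the tree-child assumption. If the network is also tree-child and at most $h$ reticulation edges leave any branch, we obtain the factor $O(\sqrt h)$. This is optimal up to a constant under the Unique Games Conjecture. Finally, we lift the restriction to semi-simplex networks. Binary characters admit an $O(h\log n)$-approximation on all binary, tree-child networks, while the factor $n^{1-\varepsilon}$ is NP-hard already at reticulation depth two.

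## 1. Introduction

Maximum parsimony explains molecular data by as few mutations as possible. Let $\Gamma$ be a set of $n\ge 3$ *taxa* and let $S_p=\{0,\dots,p\}$ be a set of *states*. A *character* is a map $C:\Gamma\to S_p$, and it is *binary* if $p=1$. For a rooted tree $T$ with leaf set $\Gamma$ and an extension $C'$ of $C$ to $V(T)$, the *parsimony score* is
$$\operatorname{score}(T,C')=|\{(u,v)\in E(T): C'(u)\ne C'(v)\}|.$$
On a fixed tree, Fitch's algorithm finds an extension of minimum score in polynomial time [7].

Histories that involve hybridization are described by phylogenetic networks. Following Nakhleh et al. [16], a network is scored by the best tree inside it. In the *Softwired Parsimony Score Problem* (SPS), this tree inherits from only one parent at each hybridization. Van Iersel, Jones and Scornavacca [12] introduced the *Parental Parsimony Score Problem* (PPS), in which different lineages may use different parents. This accounts for allopolyploidy and incomplete lineage sorting.

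Both problems are NP-hard for binary characters on binary, tree-child networks [6, 12]. For the PPS this holds even on semi-simplex networks, that is, at reticulation depth one. Fischer et al. [6] proved that the SPS is hard to approximate within $n^{1-\varepsilon}$ on non-binary tree-child networks and within $n^{1/3-\varepsilon}$ on general binary networks. They left open the networks that are both binary and tree-child. For these, Frohn and Kelk [9] stated a 2-approximation for the SPS. Building on it, Frohn [8, Theorem 2] stated a 2-approximation for the PPS on binary, semi-simplex, tree-child networks with fixed $p$. Frohn also asked about larger reticulation depth, about normal networks, and about the integrality gap of an integer program for the PPS.

In this article we do not lower the factor two, because it cannot be attained: **either of these two statements implies P = NP.** We replace them by guarantees that come with lower bounds. The relevant parameter is the *run length* $h$, the largest number of consecutive parents of reticulations on a directed path. Table 1 lists our results for the PPS.

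| Binary networks | States | Factor achieved | Lower bound |
|---|---|---|---|
| semi-simplex | any number | $O(\sqrt{\log n})$ | as hard as Min 2CNF Deletion |
| semi-simplex, tree-child | any number | $O(\sqrt{\min\{h,\log n\}})$ | $\Omega(\sqrt h)$ for fixed $h$, under UGC |
| tree-child | two | $O(h\log n)$ | $n^{1-\varepsilon}$ at depth two; $\Omega(\log n)$ for $h=1$ |
| tree-child | three or more | $n$ (trivial) | $n^{1-\varepsilon}$ for $h=1$ |

*Table 1. Approximability of the PPS. UGC is the Unique Games Conjecture. The first two algorithms are randomized.*

Section 2 fixes notation. In Section 3 we give an explicit instance on which the propagation rule of [8] fails, and we recall known results on Min 2CNF Deletion. Section 4 contains the algorithms for semi-simplex networks. They also give the factor $O(\sqrt{\min\{h,\log n\}})$ for the SPS on all binary, tree-child networks. Section 5 proves the corresponding lower bounds, and Section 6 treats arbitrary reticulation depth. We close with open questions in Section 7.

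## 2. Preliminaries

A *binary phylogenetic network* $N=(V,E)$ of $\Gamma$ is a directed acyclic graph without parallel edges and with a single root $\rho$ of out-degree two. Every other vertex is a *tree vertex* (in-degree one, out-degree two), a *reticulation* (in-degree two, out-degree one) or a *leaf* (in-degree one, out-degree zero). We identify the leaves with the taxa. All networks below are binary. We write $u_r,v_r$ for the parents of a reticulation $r$, and we call the edges entering $r$ *reticulation edges*. The subgraph reachable from $v$ is $N[v]$.

The network is *tree-child* if every internal vertex has a child that is not a reticulation. It is *normal* if, in addition, no parent of a reticulation is an ancestor of the other parent. The *reticulation depth* is the largest number of reticulations on a directed path. The network is *semi-simplex* if this depth is at most one, and *simplex* if the child of every reticulation is a leaf.

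Deleting all reticulation edges leaves a forest, whose trees are the *tree components*. One of them, $T_0$, is rooted at $\rho$, and the others are rooted at reticulations. If $N$ is tree-child, every sink of this forest is a taxon. If $N$ is semi-simplex, the component of $r$ is $N[r]$, and $u_r,v_r\in V(T_0)$. In both cases $N$ has at most $n$ reticulations and $O(n)$ vertices.

A *run* is a directed path in which every vertex is a parent of a reticulation. The *run length* $h$ is the largest number of vertices in a run, with $h=1$ for trees. In a tree-child network, $h$ is thus the largest number of reticulation edges leaving one branch of a tree component.

The tree $\operatorname{MUL}(N)$ has as its vertices the directed paths of $N$ that start at $\rho$. The children of a path are its extensions by one edge [11]. A path ending in $v$ is a *copy* of $v$. A *parental solution* is a subtree of $\operatorname{MUL}(N)$ that contains the root and whose leaves are one copy of each taxon, together with states on its vertices that extend $C$. A *change at $v$* is an edge of this subtree whose head is a copy of $v$ and whose ends have different states. The score of the solution is its number of changes.

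Suppressing the vertices of out-degree one gives the usual *parentally displayed* tree and does not increase the score. Conversely, subdividing a labelled tree need not change its score. Thus we simply keep each tree together with its embedding, as in [6].

**Problem 1.** Let $N$ be a network and let $C$ be a character of $\Gamma$.

1. The PPS asks for a parental solution of minimum score.
2. The SPS asks for the same among the solutions that use at most one copy of each vertex.

We write $\mathrm{OPT}(N,C)$ for the optimum of the PPS. The SPS is equivalent to deleting one incoming edge at each reticulation and labelling the resulting spanning tree with minimum score [6]. On a simplex network the two problems coincide, because only one taxon lies below each reticulation.

The number $p$ is part of the input. States that no taxon takes can be discarded, so we assume $p<n$. Our randomized algorithms achieve their factor with probability at least $1/2$, which repetition amplifies.

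A *lineage function* is a map $\lambda:V\to 2^{S_p}$. It is *feasible* if $|\lambda(\rho)|=1$, $\lambda(x)=\{C(x)\}$ for all $x\in\Gamma$, and $|\lambda(v)|\le\sum_{(u,v)\in E}|\lambda(u)|$ for all $v\neq\rho$. Its weights are
$$w_\lambda(v)=\Big|\lambda(v)\setminus\bigcup_{(u,v)\in E}\lambda(u)\Big|,\qquad W(\lambda)=\sum_{v\ne\rho}w_\lambda(v).$$

**Proposition 1** (van Iersel et al. [12]). *$\mathrm{OPT}(N,C)$ is the minimum of $W(\lambda)$ over all feasible lineage functions $\lambda$.*

Let $F$ be a union of tree components. A *labelling* of $F$ is a map $\tau:V(F)\to S_p$ that agrees with $C$ on the taxa in $F$. Let $\operatorname{ch}(\tau)$ be the number of edges of $F$ whose ends get different states. For a labelling $\tau$ of $T_0$, let $W(\tau)$ be the least weight of a feasible $\lambda$ with $\lambda(v)=\{\tau(v)\}$ on $T_0$. The next lemma is the algorithmic form of Proposition 1 that we need.

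**Lemma 1.** *We have $\mathrm{OPT}(N,C)=\min_\tau W(\tau)$, where $\tau$ ranges over the labellings of $T_0$. A feasible $\lambda$ can be turned into a parental solution of score at most $W(\lambda)$ in polynomial time.*

*Proof.* A feasible $\lambda$ has sets of size at most one on $T_0$. Going down from the root, replace each empty set on $T_0$ by the set of its parent. This preserves feasibility and increases no weight, which proves the first claim.

For the second claim we choose distinct copies $P(v,s)$ of $v$, for $s\in\lambda(v)$, in topological order. At the root we take the trivial path. For $v\ne\rho$, feasibility gives an injection from $\lambda(v)$ into $\{(u,t):(u,v)\in E,\ t\in\lambda(u)\}$ that sends $s$ to a pair $(u,s)$ whenever such a pair exists. If $s$ is sent to $(u,t)$, extend $P(u,t)$ by $(u,v)$ to obtain $P(v,s)$. Give $P(v,s)$ the state $s$. These copies form a subtree of $\operatorname{MUL}(N)$ with one copy of each taxon and $W(\lambda)$ changes. Delete the branches that lead to no taxon. ∎

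## 3. A review of the state of the art

### 3.1. Local propagation of character states

The algorithms in [8, 9] propagate sets of states from the leaves to the root, as Fitch's algorithm does. Consider a reticulation whose child is a taxon of state $s$ and whose two siblings already carry sets. Then [8, Algorithm 2] applies the following rule.

- If exactly one sibling's set contains $s$, the reticulation edge on the other side is deleted and its tail is suppressed. The remaining parent receives $\{s\}$.
- Otherwise the choice of an edge is postponed. Each parent receives the set of its other child together with $s$.

On simplex networks, this rule is used for both the SPS and the PPS.

We build all our hard instances with the following operation, except one in Section 6. To *attach* a vertex to a leaf $x$ means to subdivide the edge that currently enters $x$. For distinct leaves $x,x'$, an *$(x,x';s)$-link* attaches a vertex to each of them. It makes these two vertices the parents of a new reticulation, whose child is a new taxon of state $s$. Inserting a link keeps a network binary and tree-child.

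**Proposition 2.** *For every $M\ge1$ there are a simplex, tree-child network with $3M+3$ taxa and a binary character such that the optimum is at most $3$, while applying the rule from the leaves upwards yields a tree of score at least $M$.*

*Proof.* Start from a tree with leaves $x_1,x_2,x_3$ of states $0,0,1$. Insert an $(x_2,x_3;0)$-link, an $(x_1,x_3;0)$-link and an $(x_1,x_2;1)$-link, in this order, and do this $M$ times.

Give state $1$ to the vertices attached to $x_1$ and state $0$ to the other internal vertices of $T_0$. Let the new taxa of state $1$ inherit from the side of $x_1$, and those of state $0$ from the side of $x_3$. This solution has score $3$.

The rule meets the links in reverse order of insertion. Before each triple, the sets above $x_1,x_2,x_3$ are $\{0\},\{0\},\{1\}$. Indeed, the link of state $1$ turns the first two sets into $\{0,1\}$. Each link of state $0$ then loses its edge on the side of $x_3$ and resets one of these sets to $\{0\}$. Whichever edge is kept for the taxon of state $1$, this taxon branches off directly below a taxon of state $0$ from the same triple. Hence the output contains $M$ disjoint paths whose ends have different states. ∎

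### 3.2. Min 2CNF Deletion

A formula $\Phi$ is a list of clauses. Clauses may be repeated, and a unit clause is written $(\ell\vee\ell)$. Let $|\Phi|$ be the number of clauses, and let $\operatorname{opt}(\Phi)$ be the least number of clauses that an assignment violates. *Min 2CNF Deletion* (M2D) asks for an optimal assignment when all clauses have two literals. We use the following known results.

**Proposition 3.**

1. *M2D has a randomized polynomial-time $O(\sqrt{\log \nu})$-approximation on formulas with $\nu$ variables* [1].
2. *An assignment violating $O\big(\sqrt{|\Phi|\cdot\operatorname{opt}(\Phi)}\big)$ clauses of a 2CNF formula $\Phi$ can be found in randomized polynomial time* [2].
3. *M2D is NP-hard to approximate within any constant below $8\sqrt5-15\approx2.888$* [3].
4. *Assume UGC. There is $c_0>0$ such that the following holds for every sufficiently small fixed $\varepsilon>0$. It is NP-hard to distinguish multigraphs with a cut that misses at most an $\varepsilon$ fraction of the edges from those in which every cut misses at least a $c_0\sqrt\varepsilon$ fraction* [14, 15].

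Part 4 is usually stated for weighted graphs. Rounding the weights to polynomially bounded multiplicities affects only $c_0$.

Two recent preprints of OpenAI go further. The first [17] shows that M2D is NP-hard to approximate within every constant, and the second [18] gives a proof of UGC. We keep UGC as an explicit hypothesis and indicate the one place where we use [17].

## 4. Approximation algorithms for the parental parsimony problem on binary, semi-simplex phylogenetic networks

Proposition 2 shows that decisions at different reticulations have to be coordinated. In this section we do so through a 2CNF formula. We first approximate an auxiliary labelling problem and then reduce the PPS and the SPS to it.

### 4.1. Labellings with demands

**Problem 2.** Let $F$ be a union of tree components of $N$ that contains both parents of every reticulation. For each reticulation $r$, let $D(r)\subseteq S_p$ be a set of *demands*. The *Demand Labelling Problem* (DLP) asks for a labelling $\tau$ of $F$ that minimizes
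$$\operatorname{cost}(\tau)=\operatorname{ch}(\tau)+\sum_r|D(r)\setminus\{\tau(u_r),\tau(v_r)\}|.$$

As in the integer programs of [6, 8], we use a Boolean variable $y_v^s$ for each $v\in V(F)$ and $s\in S_p$. Let $\Phi$ consist of

- an *edge clause* $(\neg y_v^s\vee y_u^s)$ for each $(u,v)\in E(F)$ and $s\in S_p$;
- a *demand clause* $(y_{u_r}^s\vee y_{v_r}^s)$ for each reticulation $r$ and $s\in D(r)$;
- a *taxon clause* $(y_x^{C(x)}\vee y_x^{C(x)})$ for each taxon $x$ in $F$;
- two copies of the *exclusion clause* $(\neg y_v^s\vee\neg y_v^t)$ for each $v\in V(F)$ and $s<t$.

Each edge of $N$ leaving $v$ gives at most one clause that contains the positive literal $y_v^s$. Hence this literal lies in at most two clauses. The literal $\neg y_v^s$ lies in at most one clause that is not an exclusion clause.

**Proposition 4.** *The optimum of the DLP equals $\operatorname{opt}(\Phi)$. An assignment that violates $k$ clauses yields a labelling of cost at most $k$ in polynomial time.*

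*Proof.* Encode a labelling $\tau$ by making $y_v^s$ true exactly when $\tau(v)=s$. This violates one clause for each edge counted by $\operatorname{ch}(\tau)$, one for each unmet demand, and no others.

Conversely, take any assignment. While some vertex has two true variables, make one of them false. This repairs at least two exclusion clauses and breaks at most two clauses. Next, for each taxon $x$, make all $y_x^s$ with $s\ne C(x)$ false. These variables occur only negatively, so nothing breaks. If $y_x^{C(x)}$ is false, make it true. This repairs the taxon clause and breaks at most one edge clause. No step has increased the number of violated clauses.

Now define $\tau$ from the roots of $F$ downwards. If some $y_v^s$ is true, put $\tau(v)=s$. Otherwise copy the state of the parent, or choose any state at a root. If $\tau(u)\neq\tau(v)$ on an edge $(u,v)$ of $F$, then $y_v^{\tau(v)}$ is true and $y_u^{\tau(v)}$ is false, so an edge clause is violated. If a demand is unmet, both variables of its clause are false. These clauses are distinct, so $\operatorname{cost}(\tau)\le k$. ∎

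### 4.2. An approximation factor that depends only on the run length

In this subsection $N$ is tree-child with run length $h$. We first show that two labellings with few changes are close to each other.

**Lemma 2.** *Any two labellings $\sigma,\tau$ of a union $F$ of tree components differ on at most $5h(\operatorname{ch}(\sigma)+\operatorname{ch}(\tau))$ vertices.*

*Proof.* Let $Y$ be a connected component of the subforest on which $\sigma$ and $\tau$ differ. It contains no taxon, so each of its vertices has out-degree one or two in $F$. If $j$ of them have out-degree two, then exactly $j+1$ edges of $F$ have their tail in $Y$ and their head outside $Y$. On each such edge the labellings differ at the tail and agree at the head. So the edge is counted by $\operatorname{ch}(\sigma)$ or by $\operatorname{ch}(\tau)$.

Split the vertices of $Y$ with out-degree one into maximal directed paths. Each path is followed by one of the $j$ branching vertices or by one of the $j+1$ leaving edges, so there are at most $2j+1$ paths. A vertex of out-degree one is a parent of a reticulation or is itself a reticulation, and reticulations are roots of $F$. Thus each path has at most $h+1$ vertices, and
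$$|Y|\le j+(h+1)(2j+1)\le 5h(j+1).$$
Summing over all components $Y$ proves the claim. ∎

By Lemma 2, a labelling $\sigma$ that minimizes $\operatorname{ch}$ and ignores the demands is close to an optimal one. We do not know where the two differ. However, a linear program can select a small set of variables that still contains a good solution. This step is in the spirit of persistency in quadratic 0–1 optimization [10]. Write $z(y_v^s)=z_v^s$ and $z(\neg y_v^s)=1-z_v^s$.

**Formulation 1.**
$$\begin{aligned}
\min\quad&\sum_{\kappa\in\Phi}e_\kappa+\frac1h\sum_{v\in V(F)}\big(1-z_v^{\sigma(v)}\big)\\
\text{s.t.}\quad& e_\kappa\ge 1-z(\ell)-z(\ell')&&\forall\,\kappa=(\ell\vee\ell')\in\Phi,\\
&\textstyle\sum_{s\in S_p}z_v^s=1&&\forall\,v\in V(F),\\
&e,z\ge0.
\end{aligned}$$

**Algorithm 1** (approximation algorithm for the DLP).

1. Compute a labelling $\sigma$ of $F$ that minimizes $\operatorname{ch}(\sigma)$, using Fitch's algorithm.
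2. Compute an optimal solution $(e,z)$ of Formulation 1.
3. Fix $y_v^s$ to false if $z_v^s<1/4$, and to true if $z_v^s>3/4$. Call the other variables *free*.
4. Let $\Phi'$ consist of the clauses that contain a free variable and are not satisfied by a fixed variable, with their fixed literals removed.
5. Assign the free variables by applying Proposition 3(2) to $\Phi'$.
6. Return the labelling given by Proposition 4.

**Proposition 5.** *Algorithm 1 is a randomized polynomial-time $O(\sqrt h)$-approximation for the DLP on tree-child networks. The implied constant does not depend on $p$.*

*Proof.* All steps take polynomial time. Let $\tau$ be an optimal labelling, $k$ its cost and $y^*$ its encoding. Let $L$ be the optimum of Formulation 1. Since $\operatorname{ch}(\sigma)\le\operatorname{ch}(\tau)\le k$, Lemma 2 shows that $\sigma$ and $\tau$ differ on at most $10hk$ vertices. Evaluating the program at $y^*$ therefore gives $L\le 11k$.

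**Claim 1:** $|\Phi'|\le144hL$.

Suppose $v$ has a free variable. Then $z_v^{\sigma(v)}\le 3/4$, so there are at most $4hL$ such vertices. The values at $v$ sum to one. Hence at most four variables at $v$ are free, and all its other variables are fixed to false. A free variable thus lies in at most six exclusion clauses of $\Phi'$, and in at most three other clauses. This gives $|\Phi'|\le 4hL\cdot4\cdot9$.

**Claim 2:** If $k_0$ clauses have both literals fixed to false, then $k_0+\operatorname{opt}(\Phi')\le k+4L$.

Choose $\theta$ uniformly from $(1/4,1/2)$. Make a literal $\ell$ false if $z(\ell)<\theta$ and true if $z(\ell)>1-\theta$. Otherwise give it its value under $y^*$. This rule is consistent under negation and agrees with step 3.

Let $\kappa=(\ell\vee\ell')$ be a clause in which $y^*$ makes $\ell$ true. The new assignment violates $\kappa$ only if $z(\ell)<\theta\le1-z(\ell')$. This event has probability at most $4e_\kappa$. So the expected number of violated clauses is at most $k+4L$, which proves the claim.

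By the two claims and Proposition 3(2), the assignment after step 5 violates at most
$$k_0+O\Big(\sqrt{|\Phi'|\operatorname{opt}(\Phi')}\Big)\le 45k+O\big(\sqrt{hk\cdot k}\big)=O(\sqrt h)\,k$$
clauses. Proposition 4 completes the proof. ∎

### 4.3. From labellings to parsimonious trees

Now let $N$ be semi-simplex, but not necessarily tree-child. For a reticulation $r$, let $C[r]$ be the set of states of the taxa in $N[r]$. We call $r$ *rich* if $|C[r]|\ge3$. Consider the DLP with $F=T_0$, where $D(r)=\emptyset$ for rich $r$ and $D(r)=C[r]$ otherwise. Rich reticulations can be ignored because each of them forces a change in every solution.

**Proposition 6.** *There is an integer $K\ge0$ such that every labelling $\tau$ of $T_0$ satisfies*
$$\operatorname{cost}(\tau)+K\le W(\tau)\le\operatorname{cost}(\tau)+3K.$$
*For binary characters $K=0$. A lineage function attaining $W(\tau)$ can be computed in polynomial time.*

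*Proof.* In a feasible lineage function, every set on the tree $N[r]$ has one or two elements. For $v$ in this tree and $1\le|A|\le2$, let $g_v(A)$ be the least total weight of the proper descendants of $v$, given $\lambda(v)=A$. For a taxon $x$ we put $g_x(\{C(x)\})=0$ and $g_x(A)=\infty$ otherwise. For internal $v$,
$$g_v(A)=\sum_{(v,w)\in E}\ \min_{1\le|B|\le|A|}\big(|B\setminus A|+g_w(B)\big).$$
Put $f_r(s,t)=\min_A\big(|A\setminus\{s,t\}|+g_r(A)\big)$. The trees $N[r]$ are disjoint, so
$$W(\tau)=\operatorname{ch}(\tau)+\sum_r f_r(\tau(u_r),\tau(v_r)).\tag{1}$$
There are $O(p^2)$ sets $A$, so the recursion gives an optimal extension of $\tau$ in polynomial time.

If a state lies in $C[r]\setminus A$, it first appears at some vertex on the path from $r$ to a taxon with that state. It contributes to the weight of that vertex. Hence $g_r(A)\ge|C[r]\setminus A|$.

**Case 1:** $r$ is not rich. The last inequality gives $f_r(s,t)\ge|C[r]\setminus\{s,t\}|$. Assigning $C[r]$ to all internal vertices of $N[r]$ attains equality. So $r$ contributes the same amount to (1) and to $\operatorname{cost}(\tau)$.

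**Case 2:** $r$ is rich. Then $\mu_r=\min_Ag_r(A)\ge1$, and $\mu_r\le f_r(s,t)\le\mu_r+2\le3\mu_r$ for all $s,t$.

The claim follows from (1), with $K$ the sum of $\mu_r$ over the rich reticulations. ∎

**Theorem 1.** *Consider the PPS on binary, semi-simplex networks, with the number of states part of the input.*

1. *Let $\alpha$ be nondecreasing. A polynomial-time $\alpha(m)$-approximation for M2D on formulas with $m$ clauses gives a polynomial-time $\max\{3,\alpha(O(n^3))\}$-approximation for the PPS. For binary characters the $3$ can be omitted.*
2. *The PPS has a randomized polynomial-time $O(\sqrt{\log n})$-approximation.*
3. *If the network is also tree-child and has run length $h$, the factor improves to $O(\sqrt{\min\{h,\log n\}})$.*

*Proof.* Let $\tau^*$ minimize $W$, and let $\tau$ be an $\alpha$-approximate solution of the DLP above. By Proposition 6 and Lemma 1,
$$W(\tau)\le\alpha\operatorname{cost}(\tau^*)+3K\le\max\{\alpha,3\}\,W(\tau^*)=\max\{\alpha,3\}\,\mathrm{OPT}(N,C).$$
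If $K=0$, the factor is $\alpha$. The same two results turn $\tau$ into a parental solution of score at most $W(\tau)$.

The formula $\Phi$ has $O(n^2)$ variables and $O(n^3)$ clauses. Parts 1 and 2 therefore follow from Propositions 4 and 3(1). For part 3, also run Algorithm 1 and keep the better solution. ∎

For the SPS, the same method works at every reticulation depth.

**Theorem 2.** *The SPS on binary, tree-child networks has a randomized polynomial-time $O(\sqrt{\min\{h,\log n\}})$-approximation for any number of states.*

*Proof.* Let $F$ be the union of all tree components. For a labelling $\tau$ of $F$, the best choice of reticulation edges gives the score
$$H(\tau)=\operatorname{ch}(\tau)+|\{r:\tau(r)\notin\{\tau(u_r),\tau(v_r)\}\}|.$$
For each $r$, choose a taxon $x_r$ in its tree component and put $D(r)=\{C(x_r)\}$. The terms of $r$ in $H(\tau)$ and in $\operatorname{cost}(\tau)$ differ by at most one. They differ only if $\tau(r)\ne C(x_r)$, and then the component of $r$ contains an edge counted by $\operatorname{ch}(\tau)$. Hence
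$$|H(\tau)-\operatorname{cost}(\tau)|\le\operatorname{ch}(\tau)\le\min\{H(\tau),\operatorname{cost}(\tau)\}.$$
The two objectives are within a factor two of each other. So an $\alpha$-approximation for the DLP is a $4\alpha$-approximation for the SPS. Now apply Propositions 3(1), 4 and 5. ∎

## 5. Lower bounds for the parental parsimony problem on binary, semi-simplex, tree-child phylogenetic networks

In this section we reverse the reduction. We represent a formula by its literal occurrences and their conflicts, as in Karp's reduction to the clique problem [13]. We then repeat all constraints many times. Amplification by repeated gadgets was used for the SPS in [6]. Here the repetitions are interleaved along long runs, so that the leaves required by the tree-child property are paid for only once.

Let $\Phi$ have $m$ clauses, each with two or three literal occurrences, and let $M\ge1$. Start from any binary tree whose leaves are the occurrences, all of state $0$. Then perform $M$ *rounds*, one after the other. In each round insert

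1. an $(o,o';0)$-link for each pair $o,o'$ of occurrences of complementary literals;
2. an $(o_1,o_2;1)$-link for each clause with occurrences $o_1,o_2$;
3. for each clause with occurrences $o_1,o_2,o_3$, an $(o_1,o_2;0)$-link with new taxon $x$, followed by an $(x,o_3;1)$-link.

Call the resulting network $N(\Phi,M)$ and its binary character $C$. The network is binary and normal. It is simplex if $\Phi$ is a 2CNF formula, and it has reticulation depth at most two in general. The number of taxa satisfies
$$n\le 3m+M\big(9m^2/4+2m\big)\le 8Mm^2.$$
If every variable occurs at most $\Delta$ times, each round attaches at most $\Delta$ vertices to each occurrence. Then $h\le\Delta M$.

The vertices attached to an occurrence $o$ in one round form a nonempty directed path. We call it the *segment* of $o$ in that round.

**Proposition 7.** *For $N=N(\Phi,M)$ we have*
$$M\operatorname{opt}(\Phi)\le\mathrm{OPT}(N,C)\le M\operatorname{opt}(\Phi)+2m.$$
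*A parental solution of score $k$ yields, in polynomial time, an assignment that violates at most $k/M$ clauses.*

*Proof.* For the upper bound, take an optimal assignment and select exactly one true occurrence in each satisfied clause. Put $\lambda(v)=\{1\}$ on the vertices attached to selected occurrences, and $\lambda(v)=\{0\}$ on the rest of $T_0$. Outside $T_0$, give each internal vertex the union of its parents' sets and each taxon its own state. This function is feasible.

Each selected occurrence causes weight one at its first attached vertex and weight one at its leaf. No link of state $0$ joins two selected occurrences, so the taxa of these links have weight zero. The taxon of state $1$ created for a clause has weight one exactly when the clause is violated. All other weights vanish. Hence $W(\lambda)\le 2m+M\operatorname{opt}(\Phi)$.

Now take a parental solution of score $k$. Every vertex of $T_0$ has a unique copy. This copy belongs to the solution, since it lies on the unique path to some occurrence. So the vertices of $T_0$ have well-defined states.

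Fix a round with at most $k/M$ changes at the vertices created in it. We give each of these vertices one clause as its *owner*. The segment of $o$ is owned by the clause of $o$. The remaining vertices of steps 2 and 3 are owned by the clause for which they were inserted. The reticulation and the taxon of an $(o,o';0)$-link from step 1 are owned by the clause of $o$. *Mark* a clause if there is a change at a vertex it owns. At most $k/M$ clauses are marked.

Consider an unmarked clause and its taxon of state $1$ in this round. The path of the solution to this taxon leaves $T_0$ from the segment of some occurrence $o$ of the clause. The clause owns this segment and the rest of the path. So the whole segment has state $1$. Choose $o$ for this clause.

Suppose two chosen occurrences $o,o'$ are complementary. There is no change at the reticulation or the taxon of their link, because the owner is unmarked. Hence one parent of the reticulation has state $0$. This is impossible, since both segments have state $1$.

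Thus all chosen literals can be made true at once, and this satisfies every unmarked clause. The lower bound follows as well. ∎

**Theorem 3.** *The following statements hold for both the PPS and the SPS, restricted to binary characters on binary, simplex, normal (hence tree-child) networks.*

1. *Let $\beta$ be nondecreasing. A polynomial-time $\beta(n)$-approximation gives a polynomial-time $(1+1/m)\,\beta(16m^4)$-approximation for M2D on formulas with $m$ clauses.*
2. *Approximation within any constant below $8\sqrt5-15$, and in particular within $2$, is NP-hard. By* [17], *the same holds for every constant.*
3. *Assume UGC. There is $c>0$ such that, for every sufficiently large fixed $h$, approximation within $c\sqrt h$ is NP-hard on networks of run length at most $h$.*

*Proof.* The two problems coincide on simplex networks, so we consider the PPS.

For part 1, let $\Phi$ be a 2CNF formula. If $\Phi$ is satisfiable, we solve it in polynomial time. Otherwise $\operatorname{opt}(\Phi)\ge1$, and we apply the approximation to $N(\Phi,2m^2)$. This network has at most $16m^4$ taxa. Proposition 7 gives an assignment that violates at most
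$$\beta(16m^4)\big(\operatorname{opt}(\Phi)+1/m\big)\le(1+1/m)\,\beta(16m^4)\operatorname{opt}(\Phi)$$
clauses. Formulas of bounded size can be solved exactly, so part 2 follows from Proposition 3(3) and from [17], respectively.

For part 3, take a multigraph $G$ from Proposition 3(4). Replace each edge $ij$ by the clauses $(y_i\vee y_j)$ and $(\neg y_i\vee\neg y_j)$. The optimum of this formula is the least number of uncut edges.

Next apply the expander replacement of Papadimitriou and Yannakakis [19]. A variable with $d$ occurrences is replaced by $d$ copies, one for each occurrence. The copies are placed on a multigraph of bounded degree in which every set $U$ of at most $d/2$ vertices is left by at least $|U|$ edges. Each edge contributes two clauses expressing that its ends are equal. Switching the minority $U$ of the copies to the majority value repairs at least $|U|$ clauses and breaks at most $|U|$. So the optimum is unchanged.

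The resulting formula $\Phi$ has $m=\Theta(|E(G)|)$ clauses, with $m\ge|E(G)|$. Every variable occurs at most $\Delta$ times, for an absolute constant $\Delta$. Thus, for an absolute constant $c_1>0$, it is NP-hard to distinguish $\operatorname{opt}(\Phi)\le\varepsilon m$ from $\operatorname{opt}(\Phi)\ge c_1\sqrt\varepsilon\,m$.

Take $M=\lfloor h/\Delta\rfloor$ and $\varepsilon=1/M$. Then $N(\Phi,M)$ has run length at most $h$. By Proposition 7, its optimum is at most $3m$ in the first case and at least $c_1\sqrt M\,m$ in the second. The ratio is $\Omega(\sqrt h)$. ∎

Theorems 1(1) and 3(1) together give the equivalence with M2D. Theorem 3(3) shows that the dependence on $h$ in Theorems 1 and 2 is optimal under UGC. Theorem 3(2) shows that [8, Theorem 2] and the main result of [9] are false unless P = NP. This last conclusion needs only Proposition 7 and the published bound of [3].

The construction also answers the question of [8] about the integrality gap of its Formulation 3. The linear relaxation of that program is equivalent to minimizing
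$$\sum_{v\ne\rho}\sum_{s\in S_p}\max\Big\{0,\ a_v^s-\sum_{(u,v)\in E}a_u^s\Big\}$$
over $a\in[0,1]^{V\times S_p}$. The constraints are that $a_x$ is the indicator vector of $C(x)$ for each taxon $x$, that $\sum_sa_\rho^s\le1$, and that $\sum_sa_v^s\le\sum_{(u,v)\in E}\sum_sa_u^s$ for $v\ne\rho$.

**Proposition 8.** *For infinitely many $n$, this relaxation has integrality gap at least $(n-4)/12$ on binary, simplex, tree-child networks with binary characters.*

*Proof.* Let $\Phi=(y\vee y)\wedge(\neg y\vee\neg y)$. Then $N(\Phi,M)$ has $n=6M+4$ taxa, and its optimum is at least $M$. Put $a_v^0=a_v^1=1/2$ on the internal vertices of $T_0$, and give each reticulation the vector of its child. This point is feasible. Only the four occurrences contribute to its value, which is $2$. ∎

## 6. Lifting the restriction to semi-simplex networks

We now consider tree-child networks of arbitrary reticulation depth, starting with binary characters. Below a reticulation there is room for both states, and the PPS becomes a covering problem there.

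For a reticulation $r$ and $s\in\{0,1\}$, let $\Gamma(r,s)$ be the set of taxa of state $s$ in $N[r]$. A labelling $\tau$ of $T_0$ *supplies* the pair $(r,s)$ if $r$ has a parent $u$ in $T_0$ with $\tau(u)=s$. A set $R$ of pairs *completes* $\tau$ if every taxon outside $T_0$ lies in $\Gamma(r,s)$ for some pair that is supplied or belongs to $R$. Let $\gamma(\tau)$ be the least size of such a set.

**Proposition 9.** *For binary characters, $W(\tau)=\operatorname{ch}(\tau)+\gamma(\tau)$. A set $R$ that completes $\tau$ yields a feasible lineage function of weight at most $\operatorname{ch}(\tau)+|R|$ in polynomial time.*

*Proof.* Given $R$, extend $\tau$ in topological order. Each internal vertex outside $T_0$ receives the union of its parents' sets. A reticulation $r$ also receives each state $s$ with $(r,s)\in R$. This is feasible, because all sets are nonempty and there are only two states. If $(r,s)$ is supplied or belongs to $R$, then $s$ is present at all internal vertices of $N[r]$. So the taxa outside $T_0$ have weight zero, and the total weight is at most $\operatorname{ch}(\tau)+|R|$.

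Conversely, let $\lambda$ be a feasible extension of $\tau$. Put $(r,s)$ into $R$ if $s$ contributes to $w_\lambda(v)$ for some $v$ in the tree component of $r$. Then $|R|\le W(\lambda)-\operatorname{ch}(\tau)$. From a taxon $x$ outside $T_0$, walk upwards through vertices whose sets contain $C(x)$. If the walk enters $T_0$, a supplied pair covers $x$. Otherwise it stops at a vertex to whose weight $C(x)$ contributes, and a pair in $R$ covers $x$. So $R$ completes $\tau$. ∎

**Theorem 4.** *For binary characters, the PPS on binary, tree-child networks has a deterministic polynomial-time $(10h+1)(1+\ln n)$-approximation.*

*Proof.* Compute a labelling $\sigma$ of $T_0$ that minimizes $\operatorname{ch}$. The greedy set cover algorithm [4] finds a set $R$ that completes $\sigma$ and has size at most $(1+\ln n)\gamma(\sigma)$.

Let $\tau$ minimize $W$. By Lemma 2, the two labellings differ on at most $10h\operatorname{ch}(\tau)$ vertices. Each vertex is a parent of at most one reticulation. So at most this many pairs are supplied by $\tau$ but not by $\sigma$, and
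$$\gamma(\sigma)\le\gamma(\tau)+10h\operatorname{ch}(\tau).$$
By Proposition 9, $\operatorname{ch}(\sigma)+|R|\le(10h+1)(1+\ln n)\,W(\tau)$. Proposition 9 and Lemma 1 turn $\sigma$ and $R$ into a parental solution of at most this score. ∎

The last theorem shows the limits of this guarantee. Since $h\le2n$, part 1 implies that $h$ cannot be replaced by $h^{1-\varepsilon}$. Part 2 excludes an extension to three states, and part 3 shows that the logarithm is needed for bounded $h$.

**Theorem 5.** *Let $0<\varepsilon<1$. It is NP-hard to approximate the PPS on binary, tree-child networks*

1. *within $n^{1-\varepsilon}$, for binary characters on normal networks of reticulation depth two;*
2. *within $n^{1-\varepsilon}$, for three states on networks of reticulation depth three and run length one;*
3. *within $c\log n$ for some constant $c>0$, for binary characters on networks of run length one.*

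*Proof.* **Part 1.** Let $\Phi$ be a 3CNF formula with $m$ clauses, and put $M=m^{\lceil4/\varepsilon\rceil}$. By Proposition 7, the optimum on $N(\Phi,M)$ is at most $2m$ if $\Phi$ is satisfiable and at least $M$ otherwise. Since $n=O(Mm^2)$,
$$(2m+1)\,n^{1-\varepsilon}=O\big(m^3M^{1-\varepsilon}\big)=O(M/m).\tag{2}$$
This is less than $M$ for large $m$, so an $n^{1-\varepsilon}$-approximation decides satisfiability.

**Part 2.** We modify the same network. Subdivide each reticulation edge that leaves $T_0$ by a *guard*, and give the guard a new taxon of state $2$ as its second child. Both new vertices belong to the round of that edge. Add a new root with two children, each of which has a new taxon of state $2$ as a child. Make these two vertices the parents of a new reticulation $r_0$, whose child is the old root.

The result is tree-child, has reticulation depth three, and has $O(Mm^2)$ taxa. Every parent of a reticulation has a leaf as its other child, so $h=1$.

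Suppose $\Phi$ is satisfiable. Take the lineage function from Proposition 7 and add state $2$ at all old internal vertices. Let each guard copy the set of its parent. Assign $\{2\}$ to the new root and its children, and $\{0,2\}$ to $r_0$. This is feasible and has weight at most $2m+1$.

Conversely, suppose a solution has score less than $M$. Then some round has no change at any of its vertices. For an occurrence $o$, consider the first vertex of its segment in this round. Let $A_o$ be the set of states that its copies take in the solution. The vertex has two copies in $\operatorname{MUL}(N)$, so $|A_o|\le2$.

If the solution reaches a taxon of this round through the segment of $o$, the state of that taxon lies in $A_o$. The guards therefore give $2\in A_o$, so $A_o$ does not contain both $0$ and $1$. Every clause has an occurrence $o$ with $1\in A_o$. Of any two complementary occurrences, at least one has $0\in A_o$. Hence the literals with $1\in A_o$ can all be made true, and they satisfy $\Phi$. The claim now follows from (2).

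**Part 3.** The optimum of Set Cover is NP-hard to approximate within some constant times the logarithm of the instance size [5]. Let $Z_1,\dots,Z_m$ be the given nonempty sets. By duplicating sets, we may assume that each element lies in at least two of them.

A *port* is a vertex whose children are a new taxon of state $0$ and a reticulation. Take a binary tree with $2m$ leaves and turn the leaves into ports. Join them in pairs at reticulations $r_1,\dots,r_m$. Below $r_i$, place a binary tree with one leaf for each $e\in Z_i$, and turn that leaf into a port of $e$.

While an element $e$ has two unused ports, join them at a new reticulation. Its child is a new port of $e$ if other unused ports of $e$ remain, and a taxon $x_e$ of state $1$ otherwise. The network is tree-child, has polynomial size, and has $h=1$. Moreover $\Gamma(r_i,1)=\{x_e:e\in Z_i\}$.

The labelling of $T_0$ by zeros supplies all pairs $(r_i,0)$. Every set cover therefore completes it, so $\mathrm{OPT}(N,C)$ is at most the Set Cover optimum.

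Conversely, let $\tau$ be any labelling of $T_0$. Each supplied pair $(r_i,1)$ has its own edge counted by $\operatorname{ch}(\tau)$, namely the edge from a port to its taxon. Each set $\Gamma(r,1)$ is contained in some $\Gamma(r_i,1)$. So there is a set cover of size at most $\operatorname{ch}(\tau)+\gamma(\tau)$. By Proposition 9 and Lemma 1, the two optima are equal. ∎

## 7. Conclusion and future research

The PPS on binary, semi-simplex networks has the same approximability as Min 2CNF Deletion, up to a constant factor and a polynomial change in size. The same is true of the SPS on binary, tree-child networks. The factor two stated in [8, 9] is therefore impossible unless P = NP, and any further progress on Min 2CNF Deletion carries over to both problems. On tree-child networks, both regain a constant factor when the run length is bounded, whatever the number of states. Without such a bound, the PPS becomes essentially inapproximable at reticulation depth two.

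Three questions remain. First, our constants are not optimized, and Algorithm 1 relies on semidefinite programming through [2]. A combinatorial $O(\sqrt h)$-approximation with a small constant would be useful inside branch-and-bound methods. Second, Theorem 5 shows that the two factors in $O(h\log n)$ are needed separately, but not that their product is. Third, Proposition 8 contrasts with the small gaps observed on simulated data in [8]. It would be interesting to prove that the gap is small for random networks and characters.
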